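# How Non-uniform Privacy Levels Combine: The Sample Complexity of Itemset Support Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the items of a transaction are randomized independently, each at its own privacy level, the support of an itemset is usually estimated by inverting the randomization. The second moment of that estimator is a product over the items, so the logarithmic costs of the items add up. We ask how they combine for the best possible estimator.

In this paper, every item has its own known randomizer, with an arbitrary set of outputs. For every error $\varepsilon\le 1/100$, we determine the logarithm of the worst-case number of transactions needed, up to an absolute constant factor. The answer is an explicit formula in the Fisher informations of the randomizers, and an explicit estimator attains it. For fixed $\varepsilon$, the formula shows that the logarithmic cost of a union of disjoint itemsets is at most a constant times the Euclidean norm of their logarithmic costs, and that this is sharp. Earlier matching bounds, from the study of population recovery, assume one common randomizer for all items.

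## 1 Motivation

Xia, Yang, Chi and Muntz [15] let each item $X$ have its own randomization factor $p_X>1/2$. The value of $X$ is kept with probability $p_X$ and flipped with probability $\overline{p_X}=1-p_X$. Their algorithm RE gives an unbiased estimate of the support of an itemset $\mathcal I$, and they prove that raising a factor never raises its variance. A transaction that contains $\mathcal I$ contributes the variance

$$\prod_{X\in\mathcal I}(1+v_X)-1,\qquad v_X=\frac{p_X\overline{p_X}}{(p_X-\overline{p_X})^2}.\tag{1}$$

On a logarithmic scale, then, each item charges a fixed price and the prices add.

A miner can tolerate a small bias, however. For equal factors, a small bias is known to give a large saving [6, 12]. The proofs replace a transaction by its number of items, and this reduction is exactly what unequal factors destroy, as [15] observes for the MASK algorithm. So it is not clear what an itemset costs when a few items are heavily protected and many are lightly protected, or when the protection varies over many scales.

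Our contributions are the following.

1) For arbitrary independent randomizers of the items and $\varepsilon\le1/100$, we determine the logarithm of the sample complexity up to an absolute constant factor (Theorem 1). The constant does not depend on the randomizers, the size of the itemset or $\varepsilon$.

2) We give an estimator that attains the bound. It is a product over the items, like RE, but its factors are deformed by a random complex parameter.

3) We derive laws for combining costs. For fixed $\varepsilon$, logarithmic costs combine at worst in the $\ell_2$ norm. For bit flips and sufficiently costly parts, they combine at best in the $\ell_3$ norm. Both extremes occur.

4) We treat people who draw their own factors, independently for each value, and disclose them. For fixed $\varepsilon$, an itemset of size $K$ can then need $\exp(\Theta(K^a))$ transactions for any exponent $0<a\le1/3$.

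Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the main theorem. Sections 5 and 6 construct and analyze the estimator, and Section 7 proves the lower bound. Section 8 gives the consequences and Section 9 concludes.

## 2 Related Work

Unbiased support estimators for randomized transactions were developed in [8, 13]. EMASK [1] uses different factors for the values 0 and 1, and [15] uses different factors for different items. These papers do not give lower bounds for arbitrary estimators.

Estimating a support is the basic step of *population recovery* [7, 14], into which Moitra and Saks [9] introduced complex analysis. The closest results to ours are those of Polyanskiy, Suresh and Wu [12] and of De, O'Donnell and Servedio [6]. For $K$ items with a common factor $p$, they obtain the sample complexity
$$\exp\Big(\Theta\big((Kv\ln^2(1/\varepsilon))^{1/3}\big)\Big)$$
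in a range of $p$. In [6, Theorems 5.1 and 5.3] the range is $\delta^{1/4}\le 2p-1\le1-\delta$, where $\delta=2\ln(2/\varepsilon)/K$. Both papers also treat erasures at a common rate, for which the bounds of [12] are finer than ours. O'Donnell and Sharma [11] give an upper bound for an asymmetric binary randomizer, again common to all items.

The upper bound arguments of [6, 12] adapt to unequal factors, with $\sum_Xv_X$ in place of $Kv$. The resulting bound can be far from the truth (Section 8.1). We know of no earlier matching bounds for general unequal factors.

Our formula is related to the approximate degree of AND. Its dependence on the error was found in [5]. Unequal query costs combine in the Euclidean norm in quantum search [3], and [4] bounds the weighted approximate degree of AND from below by a quantile of a Rademacher sum. Such quantiles interpolate between the $\ell_1$ and $\ell_2$ norms [10], and the same interpolation appears in (4) below.

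We use two established devices: the duality between two-point tests and linear estimators [12, Theorem 4], and Carleman's method of damping an analytic function outside a boundary arc [2]. The new ingredients are the item weights and the item-dependent analytic functions that realize these weights in both bounds.

## 3 Problem Definition

Let $\mathcal I$ have $K\ge1$ items. We describe a tuple by $x\in\{0,1\}^{\mathcal I}$, where $x_X=1$ means that $X$ is **missing**. Thus the tuple contains $\mathcal I$ exactly when $x=0$.

**Definition 1** *A **randomizer** for item $X$ is a pair of distinct probability distributions $P_X^0,P_X^1$ on a measurable space. The tuple $x$ is reported as $y=(y_X)_{X\in\mathcal I}$, where the $y_X$ are independent and $y_X\sim P_X^{x_X}$. We write $P_x$ for the law of $y$ and $E_x$ for its expectation.* □

This covers the schemes of [1, 13, 15], as well as unanswered questions and additive noise. The randomizers are known to the miner.

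**Definition 2** *Draw $N$ tuples independently from an unknown distribution $\mu$ and randomize them independently. The **sample complexity** $N^*=N^*(\mathcal I,\varepsilon)$ is the least $N\geq1$ for which some estimator, given the reports, is within $\varepsilon$ of the support $\mu(0)$ with probability at least $2/3$, for every $\mu$. We call $\ln N^*$ the **cost** of $\mathcal I$.* □

Throughout, $0<\varepsilon\le1/100$ and $L=\ln(1/\varepsilon)$. We write $A\asymp B$ when $A/B$ lies between two positive constants, which are absolute unless we say otherwise. We study three questions.

- How does the cost depend on the individual randomizers?
- Which estimator attains it?
- How is the cost of a union related to the costs of its parts?

## 4 Weights for Non-uniform Randomizers

Identify $P_X^0,P_X^1$ with their densities relative to $P_X^0+P_X^1$. For a complex number $u$, put $P_X^u=(1-u)P_X^0+uP_X^1$. For $0<u<1$, let

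$$J_X(u)=\int\frac{(P_X^1-P_X^0)^2}{P_X^u}.$$

This is the Fisher information in one report about the rate $u$ at which $X$ is missing. It is positive, finite and continuous. Since $P_X^u/u$ is nonincreasing in $u$,

$$uJ_X(u)\ \text{ is nondecreasing in }u.\tag{2}$$

Hence the function
$$\psi_X(c)=\sinh^2c\cdot J_X(\tanh^2c)=\cosh^2c\cdot\tanh^2c\cdot J_X(\tanh^2c)$$
is continuous, strictly increasing and unbounded on $c>0$.

**Definition 3** *For $0<\theta\le1/2$, the **weight** of $X$ at scale $\theta$ is*
$$c_X(\theta)=\inf\{c>0:\psi_X(c)\ge\theta\}.$$
*With $h(z)=\min(z^2,z)$, define*
$$\Lambda(\theta)=\sum_{X\in\mathcal I}h\big(\theta c_X(\theta)\big),\qquad\theta_*=\max\{\theta\le1/2:\Lambda(\theta)\le L\},\qquad M=L/\theta_*.$$ □

The weights are continuous and nondecreasing in $\theta$. Either $c_X(\theta)=0$ or $\psi_X(c_X(\theta))=\theta$. Also, $\Lambda(\theta_*)=L$ whenever $\theta_*<1/2$.

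The next lemma shows that $M$ can be evaluated by finding any $\theta$ with $\Lambda(\theta)\asymp L$.

**Lemma 1.** *For every $0<\theta\le1/2$,*
$$\frac{\min(L,\Lambda(\theta))}{\theta}\le M\le\frac{L+\Lambda(\theta)}{\theta}.\tag{3}$$

**Proof.** The function $\Lambda(\theta)/\theta=\sum_X\min(\theta c_X(\theta)^2,c_X(\theta))$ is nondecreasing. If $\theta\le\theta_*$, then $\Lambda(\theta)/\theta\le M\le L/\theta$. If $\theta>\theta_*$, then $\Lambda(\theta_*)=L$, and so $L/\theta\le M\le\Lambda(\theta)/\theta$. ∎

**Theorem 1.** *For every itemset, every choice of randomizers and every $\varepsilon\le1/100$,*
$$2^{-23}M\le\ln N^*\le2500\,M.$$
*In particular,*
$$\ln N^*\asymp\min_{0<\theta\le1/2}\Big\{\frac L\theta+\sum_{X\in\mathcal I}\min\big(\theta\,c_X(\theta)^2,\ c_X(\theta)\big)\Big\}.\tag{4}$$

The two inequalities are Theorems 2 and 3 below. The minimum in (4) lies between $M$ and $2M$, by Lemma 1 and the choice $\theta=\theta_*$. We have not optimized the constants.

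## 5 The Tilted Estimator

In this section and the next, $\theta=\theta_*$. Put
$$\hat c_X=\max\big(c_X(\theta),K^{-1/2}\big),\qquad h_X=h(\theta\hat c_X).$$
Then $\psi_X(\hat c_X)\ge\theta$ and

$$\sum_Xh_X\le L+\theta^2\le2L.\tag{5}$$

Fix an item, write $c=\hat c_X$ and $u=\tanh^2c$, and define

$$Z_X=u+\frac{P_X^1(y_X)-P_X^0(y_X)}{J_X(u)\,P_X^u(y_X)},\qquad\sigma_X=1-2Z_X.$$

**Proposition 1** *We have $E_xZ_X=x_X$. If $V_0,V_1$ are the variances of $Z_X$ when $x_X=0,1$, then*
$$V_0\le\frac{\sinh^2c\,\cosh^2c}{\theta},\qquad V_1\le\frac{\cosh^2c}{\theta}.$$

**Proof.** Since $P_X^a=P_X^u+(a-u)(P_X^1-P_X^0)$, the mean of $Z_X$ under $P_X^a$ is $a$. Its variance under $P_X^u$ is $1/J_X(u)\le\sinh^2c/\theta$. By the law of total variance, this is at least $(1-u)V_0+uV_1$. Finally, $1-u=1/\cosh^2c$. ∎

The product $\prod_X(1+\sigma_X)/2$ is an unbiased estimator of the indicator $\mathbf 1\{x=0\}$. For bit flips, it is the contribution of one tuple to RE. We embed each factor in an analytic family $F_X(w)$, for $\operatorname{Re}w\ge0$, with $F_X(1)=(1+\sigma_X)/2$. Let $s=\theta/4$.

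- If $c\le1$, we call $X$ **light** and set
$$G(w)=\frac{w+s}{1+s},\qquad F_X(w)=\frac{1+G(w)\sigma_X}{1+G(w)}.$$

- If $c>1$, we call $X$ **heavy**. Let $m=\lceil3c\rceil$ and $\beta=ms$, and set
$$g(w)=(w+\beta)\Big(\frac w{w+s}\Big)^m,\qquad G(w)=\frac{g(w)}{g(1)},\qquad F_X(w)=D(w)\,\frac{1+G(w)\sigma_X}{1+w}.$$
Here $D=1$ if $\beta\ge1$, and $D(w)=\exp\big(\frac{3\beta^2}{1+\beta}-\frac{3\beta^2}{w+\beta}\big)$ if $\beta<1$.

For a heavy item, $G$ has a zero of order $m$ at the origin, which suppresses the noisy term $\sigma_X$ nearby. The multiplier $w+\beta$ cancels the first-order effect of this zero far from the origin. That cancellation makes the price quadratic in $\beta$ when $\beta$ is small.

**Proposition 2** *For every tuple $x$, the function $E_xF_X(w)$ is analytic and bounded on $\operatorname{Re}w\ge0$. For real $t$,*
$$|E_xF_X(it)|\le e^{7h_X}\quad\text{for all }t,\tag{6}$$
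$$E_x|F_X(it)|^2\le e^{10h_X/\theta}\quad\text{for }|t|\le\theta/12.\tag{7}$$

The proof is in Appendix A.

Let $\eta=\theta/24$, and define
$$A(w)=\frac\eta{w+\eta}+\frac{2\eta^2}{(w+\eta)^2},\qquad Q(w)=\exp\big(400M\,(A(w)-A(1))\big).$$
For each report, draw an independent standard Cauchy variable $T$ and compute

$$W=\mathbf 1\{|T|\le\theta/12\}\cdot\operatorname{Re}\Big[Q(iT)\prod_{X\in\mathcal I}F_X(iT)\Big].\tag{8}$$

The **tilted estimator** is the average of these values. Once the weights and the $Z_X$ are available, (8) takes $O(K)$ evaluations of elementary functions.

## 6 Bias and Variance of the Tilted Estimator

### 6.1 Bias

Direct calculation gives
$$\operatorname{Re}A(it)=\frac{\eta^2(3\eta^2-t^2)}{(\eta^2+t^2)^2},\qquad A(1)\ge\frac{\eta}{1+\eta}\ge\frac\theta{25}.$$
Since $M\theta=L$, it follows that

$$|Q(it)|\le e^{1200M}\ \text{ for all }t,\qquad|Q(it)|\le e^{-16L}\ \text{ for }|t|\ge\theta/12.\tag{9}$$

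Fix $x$ and let $R(w)=Q(w)\prod_XE_xF_X(w)$. This function is bounded and analytic on the closed right half-plane, and $R(1)=\mathbf 1\{x=0\}$. Poisson's formula for the half-plane says that $R(1)=E\,R(iT)$.

The reports of different items are independent. So $E_xW$ is the real part of the same expectation, restricted to $|T|\le\theta/12$. By (5), (6) and (9),

$$|E_xW-\mathbf 1\{x=0\}|\le e^{-16L}e^{14L}=\varepsilon^2\le\varepsilon/2.\tag{10}$$

### 6.2 Variance

By independence, (5), (7) and (9),

$$E_xW^2\le e^{2400M}\prod_Xe^{10h_X/\theta}\le e^{2420M}.\tag{11}$$

**Theorem 2.** *If $N\ge12\varepsilon^{-2}e^{2420M}$, the tilted estimator is within $\varepsilon$ of the support with probability at least $2/3$. In particular, $\ln N^*\le2500M$.*

**Proof.** The bias is at most $\varepsilon/2$ by (10), and the variance of the average is at most $\varepsilon^2/12$ by (11). Apply Chebyshev's inequality. The last claim follows from $M\ge2L>9$. ∎

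Both (10) and (11) hold for each individual tuple. So the same guarantee holds for the relative support in any fixed dataset of this size, which is the setting of [15].

## 7 A Matching Lower Bound

We first replace an arbitrary estimator by a statistic of one report. The next proposition is a form of the duality in [12, Theorem 4], and we prove it in Appendix B.

**Proposition 3** *If $N$ tuples suffice in Definition 2, there is a real function $\phi$ of one report such that*
$$|\phi|\le7N\varepsilon,\qquad|E_x\phi-\mathbf 1\{x=0\}|\le\varepsilon\quad\text{for all }x.$$

We will test $\phi$ on tuples in which $X$ is missing with probability $\sin^2(c_Xz)$, and then let $z$ become complex. The weights are chosen so that the resulting complex measures have small total variation.

**Proposition 4** *Let $c=c_X(\theta)$ and $|z|\le\rho$, where $0<\rho\le1/2$. Then*
$$\ln\int\big|P_X^{\sin^2(cz)}\big|\le8\rho^2\theta\min(c^2,1).$$

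**Proof.** If $c=0$, the left side is zero. Otherwise let $u=\tanh^2c$, so that $J_X(u)=\theta/\sinh^2c$. Put $\xi=\sin^2(cz)$ and $u'=\rho^2u$. By the convexity of $\sinh$,
$$|\xi|\le\sinh^2(c\rho)\le4\rho^2\sinh^2(c/2),\qquad u'\le\rho^2c^2\le4\rho^2\sinh^2(c/2).$$
By (2), $J_X(u')\le J_X(u)/\rho^2$. The Cauchy–Schwarz inequality now gives
$$\Big(\int|P_X^\xi|\Big)^2\le\int\frac{|P_X^\xi|^2}{P_X^{u'}}=1+|\xi-u'|^2J_X(u')\le1+\frac{64\rho^2\theta\sinh^4(c/2)}{\sinh^2c}.$$
The right side equals $1+16\rho^2\theta\tanh^2(c/2)$. Take logarithms and use $\tanh(c/2)\le\min(c,1)$. ∎

We also need the classical two-constants inequality for a half-disc.

**Lemma 2.** *Let $f$ be entire and $b\ge1$. Suppose that $|f|\le a$ on $[-r,r]$ and $|f|\le ab$ on the upper half-disc of radius $r$. Then $|f(z)|\le a\,b^{4|z|/(\pi r)}$ on that half-disc.*

**Proof.** The harmonic measure of the semicircle at $z$ is
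$$\frac2\pi\arg\frac{r+z}{r-z}\le\frac4\pi\arctan\frac{|z|}r\le\frac{4|z|}{\pi r}.$$
Apply the maximum principle to the subharmonic function $\ln|f|$. ∎

**Theorem 3.** $\ln N^*\ge2^{-23}M$.

**Proof.** Let $N=N^*$, $\theta=\theta_*$, $c_X=c_X(\theta)$ and $\rho=2^{-13}$. Take $\phi$ from Proposition 3.

The case $x=0$ gives $7N\varepsilon\ge1-\varepsilon$, so $N\ge\varepsilon^{-1/2}$. If $\theta\ge\rho/2$, then $\ln N\ge L/2\ge2^{-15}M$ and we are done. Assume from now on that $\theta<\rho/2$. Then $\Lambda(\theta)=L$.

Define the entire functions
$$\Phi(z)=\int\phi\,\prod_XP_X^{\sin^2(c_Xz)},\qquad C(z)=\prod_X\cos^2(c_Xz).$$
For real $z$, let each item $X$ be missing independently with probability $\sin^2(c_Xz)$. Then $\Phi(z)$ is the expectation of $\phi$, and $C(z)$ is the support of $\mathcal I$. Therefore

$$|\Phi(z)-C(z)|\le\varepsilon\quad\text{and}\quad|\Phi(z)|\le1+\varepsilon\qquad(z\text{ real}).\tag{12}$$

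Since $\theta^2\min(c^2,1)\le h(\theta c)$, Proposition 4 gives

$$|\Phi(z)|\le e^H\ \text{ for }|z|\le\rho,\qquad\text{where }H=\ln N+8\rho^2M.\tag{13}$$

Choose $r>0$ with $C(ir)=\prod_X\cosh^2(c_Xr)=1/\varepsilon$. We have $2\ln\cosh(2a)\ge h(a)$ for $a\ge0$. Indeed, for $a\le1$ the left side is at least $\ln(1+4a^2)\ge a^2$, and convexity then gives the bound for $a\ge1$. Thus $\ln C(2i\theta)\ge\Lambda(\theta)=L$, and so $r\le2\theta<\rho$. Moreover, $a^{-2}\ln\cosh a$ is nonincreasing, which gives

$$C(ir/4)\ge\varepsilon^{-1/16}.\tag{14}$$

Suppose that $H\le\rho M/512$. Apply Lemma 2 to $\Phi$ with radius $\rho$, using (12) and (13). On the upper half-disc of radius $r$ we get

$$|\Phi|\le(1+\varepsilon)\exp\Big(\frac{8\theta H}{\pi\rho}\Big)\le(1+\varepsilon)\,\varepsilon^{-1/200}.\tag{15}$$

On the same half-disc $|C|\le C(ir)=1/\varepsilon$, so $|\Phi-C|\le2/\varepsilon$. Apply Lemma 2 again, now to $\Phi-C$ with radius $r$:
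$$|\Phi(ir/4)-C(ir/4)|\le\varepsilon\,(2/\varepsilon^2)^{1/3}=(2\varepsilon)^{1/3}<0.272.$$
Together with (14) and (15), this gives $\varepsilon^{-(1/16-1/200)}<1.01+0.272$. But the left side is at least $10^{0.115}>1.3$, a contradiction.

Hence $H>\rho M/512$, and
$$\ln N>\rho M\,(2^{-9}-8\rho)=2^{-23}M.$$ ∎

The lower bound also applies to fixed datasets of size $N\ge12/\varepsilon^2$. Suppose that an estimator has error at most $\varepsilon/2$ with probability at least $3/4$ on every dataset of that size. A random dataset has relative support within $\varepsilon/2$ of $\mu(0)$ with probability at least $11/12$. So the estimator satisfies Definition 2, and $N\ge N^*$.

## 8 Consequences

### 8.1 Non-uniform randomization factors

**Corollary 1** *Let the items be flipped with factors $p_X\in(1/2,1]$. With $v_X$ as in (1), put $b_X(\theta)=\ln(1+\sqrt{\theta v_X})$ and $V=\sum_Xv_X$. Then*
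$$\ln N^*\asymp\min_{0<\theta\le1/2}\Big\{\frac L\theta+\sum_X\min\big(\theta\,b_X(\theta)^2,\ b_X(\theta)\big)\Big\}.$$
*This is always $O(L+(L^2V)^{1/3})$. If $\max_Xv_X\le\kappa\,(1+(V/L)^{1/3})$, then*
$$\ln N^*\asymp L+(L^2V)^{1/3},$$
*with constants that depend only on $\kappa$.*

**Proof.** Here $J_X(u)=1/(v_X+u(1-u))$. If $v_X=0$, then $c_X=b_X=0$. Otherwise $c=c_X(\theta)$ solves $\sinh^2c=\theta(v_X+u(1-u))$, where $u=\tanh^2c\le\sinh^2c$. Since $\theta\le1/2$, we get $\theta v_X\le\sinh^2c\le2\theta v_X$. Hence

$$b_X(\theta)\le c_X(\theta)\le3b_X(\theta),\tag{16}$$

and the first claim follows from (4).

Now take $\theta=\min(1/2,(L/V)^{1/3})$. Then $\Lambda(\theta)\le9\theta^3V\le9L$, so $M\le10L/\theta$ by Lemma 1. If $\theta=1/2$, then also $M\ge L/\theta$. If $\theta<1/2$, the hypothesis gives $\theta v_X\le2\kappa$. In that case $\Lambda(\theta)\asymp\theta^3V=L$ with constants depending on $\kappa$, and Lemma 1 applies again. ∎

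As an example, let the $j$-th item have $v_j=j^a$, with $a>0$ and $\varepsilon$ fixed. As $K\to\infty$,

$$\ln N^*\asymp\begin{cases}K^{(1+a)/3},&a\le1/2,\\ \sqrt K\,\ln K,&a>1/2,\end{cases}$$

with constants depending on $a$ and $\varepsilon$. The first case is the last claim of Corollary 1. For the second, take $\theta=1/(\sqrt K\ln K)$. All weights are then $O(\ln K)$, and those with $j\ge K/2$ have order $\ln K$. So $\Lambda(\theta)\asymp1$ and Lemma 1 applies.

In comparison, the logarithm of the RE variance (1) has order $K\ln K$. For $a>1/2$, the bound $K^{(1+a)/3}$ suggested by the uniform theory is too large by a power of $K$.

### 8.2 Unions of itemsets

**Corollary 2** *Let $\mathcal I$ be the disjoint union of $\mathcal I_1,\dots,\mathcal I_k$, and let $\ell,\ell_1,\dots,\ell_k$ be their costs at the same error $\varepsilon$.*

*(a) For arbitrary randomizers,*
$$\ell=O\Big(\sqrt L\,\big(\textstyle\sum_j\ell_j^2\big)^{1/2}\Big).$$

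*(b) For bit flips, if every $\ell_j>5000L$, then*
$$\ell=\Omega\Big(\big(\textstyle\sum_j\ell_j^3\big)^{1/3}\Big).$$

*The implied constants are absolute.*

**Proof.** Let $\Lambda_j,\theta_j,M_j$ be the quantities of Definition 3 for $\mathcal I_j$. By Theorem 1, it suffices to compare $M$ with the $M_j$.

(a) For $X\in\mathcal I_j$, the number $z=\theta_jc_X(\theta_j)$ satisfies $h(z)\le L$. Hence $z\le L$ and $z^2\le L\,h(z)$. Summing gives
$$\sum_{X\in\mathcal I_j}c_X(\theta_j)^2\le L^2/\theta_j^2=M_j^2.$$
Let $S=(\sum_jM_j^2)^{1/2}$ and $\theta=\sqrt L/S$. Then $\theta\le\theta_j$ for all $j$, so $\Lambda(\theta)\le\theta^2S^2=L$. Thus $\theta_*\ge\theta$ and $M\le\sqrt L\,S$.

(b) The hypothesis gives $M_j>2L$, so $\Lambda_j(\theta_j)=L$. Put $\tau_j=\theta_*/\theta_j=M_j/M\le1$. By concavity, $b_X(\theta_*)\ge\sqrt{\tau_j}\,b_X(\theta_j)$. With (16), this gives $\Lambda_j(\theta_*)\ge\tau_j^3L/9$. Since $\sum_j\Lambda_j(\theta_*)\le L$, we obtain $\sum_jM_j^3\le9M^3$. ∎

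Both norms are attained for fixed $\varepsilon$ as $k\to\infty$, with constants depending on $\varepsilon$.

- Let each part be one item with $v_X=e^k$. Lemma 1 with $\theta=1/k$ gives $\ell_j\asymp k$, and with $\theta=k^{-3/2}$ it gives $\ell\asymp k^{3/2}$. This matches (a).
- Let each part have $k$ items with $v_X=1$. Corollary 1 gives $\ell_j\asymp k^{1/3}$ and $\ell\asymp k^{2/3}$. This matches (b).

### 8.3 Factors chosen by the respondents

The authors of [15] note that people may disagree about how sensitive an attribute is, but they analyze one factor per item. Theorem 1 covers a model of such disagreement.

For each tuple and item, a flip probability $f\in[0,1/2]$ is drawn from a known distribution $\pi$, independently of the data and of all other draws. The report consists of $f$ and the randomized value.

**Corollary 3** *Suppose that $\pi([0,z])\asymp z^\gamma$ for $0<z\le1/2$, where $\gamma>0$. For $K\ge2L$, with constants depending only on $\pi$,*
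$$\ln N^*\asymp\begin{cases}L\,(K/L)^{\gamma/(2\gamma+1)},&\gamma<1,\\[2pt] L\,\Big(\dfrac{K/L}{\ln(K/L)}\Big)^{1/3},&\gamma=1,\\[2pt] L\,(K/L)^{1/3},&\gamma>1.\end{cases}$$

The proof is in Appendix C. If $f$ is withheld, the randomizer is a bit flip with probability $E f\in(0,1/2)$, and the exponent of $K$ is $1/3$. So disclosure lowers this exponent exactly when $\gamma<1$, although almost surely every reported value has a positive flip probability.

## 9 Conclusion and Future Direction

For independent, known randomizers and error at most $1/100$, one scalar equation determines the logarithm of the sample complexity up to an absolute constant factor. Each item enters the equation through a weight computed from its Fisher information. The additive costs seen in (1) are a feature of the unbiased estimator and can be avoided.

Our results describe worst-case growth. The constants are large, and we do not claim an advantage over RE on short itemsets. It remains open to find the leading constant for non-uniform randomizers, and to extend the formula to attributes with more than two values.

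## Appendix

### A Proof for Proposition 2

All singularities of $E_xF_X$ lie on the negative real axis, and the function has a finite limit at infinity. So it is analytic and bounded on $\operatorname{Re}w\ge0$. The variable $\sigma_X$ has mean $1$ and variance $4V_0$ if $x_X=0$, and mean $-1$ and variance $4V_1$ if $x_X=1$. Note that $s\le1/8$ and $\theta/12=s/3$.

**Light items.** The mean of $F_X$ is $1$ or $(1-G)/(1+G)$. Since $\operatorname{Re}G>0$, its modulus is at most 1. This proves (6).

Because $c\le1$, Proposition 1 gives $V_0\le4c^2/\theta$ and $V_1\le3/\theta$. For $w=it$ with $|t|\le s/3$,
$$|G|^2\le\frac{10s^2}{9(1+s)^2},\qquad\operatorname{Re}G=\frac s{1+s}.$$
If $x_X=0$, then
$$E_x|F_X|^2\le1+4V_0|G|^2\le1+2\theta c^2\le e^{2h_X/\theta}.$$
If $x_X=1$, then $V_1|G|^2\le\operatorname{Re}G$, and so
$$E_x|F_X|^2=\frac{|1-G|^2+4V_1|G|^2}{|1+G|^2}\le1.$$
This proves (7).

**Heavy items, inequality (7).** Here $m\le4c$, so $\beta\le\theta c$ and $h(\beta)\le h_X$. Also $h_X/\theta\ge\theta$. Put $B=w/(w+s)$.

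For $w=it$ with $|t|\le s/3$, we have $|B|\le1/\sqrt{10}$ and $|w+\beta|\le2\beta$. Since $1/g(1)\le(1+s)^m$ and $9/(8\sqrt{10})<1/e$,
$$|G|\le2\beta e^{-m}=\tfrac12\theta me^{-m}\le\theta e^{-2m/3}\le\theta e^{-2c}.$$
By Proposition 1, both $V_0$ and $V_1$ are at most $e^{4c}/\theta$. Hence
$$E_x|1+G\sigma_X|^2\le(1+\theta)^2+4\theta\le1+7\theta\le e^{7h_X/\theta}.$$
Finally, $|1+w|\ge1$ and $|D|^2\le e^{6h(\beta)}\le e^{3h_X/\theta}$. This proves (7).

**Heavy items, inequality (6).** We must bound $|D|\,|1\pm G|/|1+w|$ at $w=it$.

First let $\beta\ge1$. We have $|g(it)|\le(1+\beta)|1+it|$ and $1/g(1)\le e^\beta/(1+\beta)$. So the quantity is at most $1+e^\beta\le e^{2\beta}\le e^{2h_X}$.

Now let $\beta<1$, and put $d(w)=g(w)-w$. We have $w(1-B)=sB$, and so $g(w)/w=mB^{m-1}-(m-1)B^m$. This gives two expressions for $d$:

$$d(w)=w(B^m-1)+\beta B^m=-s(1-B)\sum_{j=1}^{m-1}jB^j.\tag{17}$$

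On the closed right half-plane, $|B|\le1$ and $|w|\,|1-B|\le s$. The two expressions in (17) yield, respectively,

$$|d(w)|\le2\beta,\qquad|w|\,|d(w)|\le\beta^2/2.\tag{18}$$

Also $d(1)\le0$. Therefore $e^{-\beta^2}\le1-\beta^2/2\le g(1)\le1$.

For $w=it\ne0$, let $\alpha=\arctan(s/t)$. Then $B=e^{i\alpha}\cos\alpha$ and $1-B=-ie^{i\alpha}\sin\alpha$, so
$$\big|\operatorname{Re}\big((1-B)B^j\big)\big|=\big|\sin\alpha\,\cos^j\alpha\,\sin((j+1)\alpha)\big|\le(j+1)s^2/t^2.$$
Since $\sum_{j<m}j(j+1)\le m^3/3$, formula (17) gives $t^2|\operatorname{Re}d(it)|\le\beta^3/3$. Combining this with $|d|\le2\beta$, we get for all real $t$

$$|\operatorname{Re}d(it)|\le\frac{3\beta^3}{t^2+\beta^2}.\tag{19}$$

By (18),
$$|g(1)\pm g(it)|^2\le1+2|\operatorname{Re}d(it)|+|it+d(it)|^2\le1+t^2+5\beta^2+2|\operatorname{Re}d(it)|.$$
Divide by $g(1)^2(1+t^2)$, take square roots and use (19):
$$\frac{|1\pm G(it)|}{|1+it|}\le\exp\Big(4\beta^2+\frac{3\beta^3}{t^2+\beta^2}\Big).$$
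On the other hand,
$$|D(it)|\le\exp\Big(3\beta^2-\frac{3\beta^3}{t^2+\beta^2}\Big).$$
The product of the two bounds is $e^{7\beta^2}\le e^{7h_X}$. This proves (6). ∎

### B Proof for Proposition 3

For a real function $\Delta$ on $\{0,1\}^{\mathcal I}$, write $\Delta P=\sum_x\Delta(x)P_x$. All norms below are $L^1$ norms.

Suppose first that $\Delta\ne0$ and $\sum_x\Delta(x)=0$. We claim that

$$|\Delta(0)|\le\varepsilon\|\Delta\|+3N\varepsilon\|\Delta P\|.\tag{20}$$

Scale $\Delta$ so that the right side equals $2\varepsilon$. Then $\|\Delta\|\le2$, so $\Delta=\mu-\mu'$ for two probability distributions. The laws of $N$ reports under $\mu$ and $\mu'$ have total variation distance at most $N\|\Delta P\|/2<1/3$. An estimator that succeeds with probability $2/3$ under both distributions therefore forces $|\mu(0)-\mu'(0)|\le2\varepsilon$. This proves (20).

For a general $\Delta$, the sum $a=\sum_x\Delta(x)$ satisfies $|a|\le\|\Delta P\|$. Subtract $a$ from the value of $\Delta$ at some $x\ne0$ and apply (20). This gives
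$$|\Delta(0)|\le\varepsilon\|\Delta\|+7N\varepsilon\|\Delta P\|.$$

So the linear functional $(\Delta,\Delta P)\mapsto\Delta(0)$ is dominated by the norm $\varepsilon\|\cdot\|+7N\varepsilon\|\cdot\|$ on $\mathbb R^{2^K}\oplus L^1$. By the Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$, there are functions $\zeta$ and $\phi$ with $|\zeta|\le\varepsilon$ and $|\phi|\le7N\varepsilon$ such that
$$\Delta(0)=\sum_x\zeta(x)\Delta(x)+\int\phi\,\Delta P\qquad\text{for all }\Delta.$$
Taking $\Delta$ to be the point mass at $x$ completes the proof. ∎

### C Proof for Corollary 3

All constants in this proof may depend on $\pi$. Let $v(f)=f(1-f)/(1-2f)^2$, with $v(1/2)=\infty$. Since $f$ is disclosed and independent of the data,
$$J_X(u)=E\,\frac1{v(f)+u(1-u)}.$$
We have $v(f)\ge f$ always, and $v(f)\le4f$ for $f\le1/4$. The event $f\le1/4$ has positive probability. So for $u\le1/2$, integration by parts gives
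$$J_X(u)\asymp E\,\frac1{f+u}\asymp1+\int_0^{1/2}\frac{z^\gamma\,dz}{(z+u)^2}.$$

For $\gamma<1$, $\gamma=1$ and $\gamma>1$, the right side has order $u^{\gamma-1}$, $\ln(1/u)$ and $1$, respectively. As $c\to0$, the function $\psi_X(c)$ therefore has order $c^{2\gamma}$, $c^2\ln(1/c)$ and $c^2$. Inverting, we get for small $\theta$
$$\Lambda(\theta)=K\theta^2c_X(\theta)^2\asymp\begin{cases}K\theta^{2+1/\gamma},&\gamma<1,\\ K\theta^3/\ln(1/\theta),&\gamma=1,\\ K\theta^3,&\gamma>1.\end{cases}$$

If $K/L$ exceeds a sufficiently large constant, choose $\theta$ so that $L/\theta$ equals the expression claimed in the corollary. Then $\Lambda(\theta)\asymp L$, and Lemma 1 and Theorem 1 give the result.

If $K/L$ is at least 2 and at most that constant, then $\Lambda(1/2)=O(L)$. In this case $M$ and the claimed expression both have order $L$. ∎
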